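\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{An Elementary Proof of the Universality of Histogram Weighting for Stationary Ergodic Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Suzuki's theorem that a weighted sum of universally coded histograms estimates a general stationary ergodic source with vanishing redundancy per symbol, almost surely and in expectation. The earlier proofs rest on Barron's extension of the Shannon-McMillan-Breiman theorem. The idea here is to weight all the ways of cutting a sample into blocks. One induction and Jensen's inequality then turn the bound in expectation into the almost sure bound, with no martingale and no ergodic theorem. We also show that two assumptions left implicit in the original statement cannot be dropped.
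\end{abstract}

\section{Introduction}

A basic problem in learning from time series is to estimate the law $\mu^n$ of a sample $X_1,\dots,X_n$ when the source is only known to be stationary and ergodic. Information theory scores an estimate $\nu^n$ by its redundancy
$$\frac1n\log\frac{d\mu^n}{d\nu^n}(X_1,\dots,X_n),$$
the number of bits per symbol lost by using $\nu^n$ in place of $\mu^n$. Over a finite alphabet, universal codes make this loss vanish.

For real-valued data, Ryabko \cite{ryabko} quantized the sample at many levels, ran a universal code at each level, and took a weighted sum of the resulting histograms. Suzuki \cite[Theorem 1]{suzuki} formulated the method relative to a reference measure $\eta$, so that discrete, continuous and mixed data are treated together. His theorem says that the redundancy vanishes if the Kullback-Leibler rates of the histograms relative to $\eta$ converge to that of the source. D\k{e}bowski \cite[Theorem 5]{debowski} later gave a short argument for a finite product reference measure and partitions that generate the $\sigma$-field.

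All three arguments take their main step from Barron's theorem \cite{barron}, the Shannon-McMillan-Breiman theorem for densities. Barron's proof, and the simpler sandwich proof of Algoet and Cover \cite{algoet}, need
\begin{enumerate}
\item the conditional density given the infinite past, obtained by martingale convergence;
\item the identification of its mean logarithm with the information rate; and
\item Birkhoff's ergodic theorem.
\end{enumerate}
This paper proves Suzuki's theorem without any of these. We use Jensen's inequality, Tonelli's theorem and dominated convergence. As in \cite{suzuki}, the universal codes are given, and only their definition is used.

The ingredients have precedents. Comparing the weighted sum with a single level is the method of \cite{ryabko,suzuki}. Lemma \ref{L1} is standard \cite{thesis,algoet}. Cutting a sample path into favorable blocks is the device of Katznelson and Weiss \cite{kw}, Steele \cite{steele}, and Avila and Bochi \cite{ab} for the subadditive ergodic theorem, and of Ornstein and Weiss \cite{ow}, Kieffer \cite{kieffer} and Tal \cite{tal} for entropy and coding theorems. Derriennic \cite{derriennic} avoided martingales by proving an almost subadditive ergodic theorem. Weighting over segmentations is known from the coding of piecewise stationary sources \cite{willems}. What we add is to apply that weighting to the true densities, which reduces the covering argument to the induction (\ref{induction}), and to normalize $\eta$ on each cell, so that this one bound is all the theorem needs.

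Two points in the statement need care. First, the rate $D(\mu\|\eta)$ must be finite. Second, \cite{suzuki} does not say how the reference measures $\eta^n$ for different $n$ are related. We prove the assertion in expectation for arbitrary $\eta^n$. For the almost sure assertion we take $\eta^n$ to be the $n$-fold product of one measure, as in the examples of \cite{suzuki} and explicitly in its sequel \cite{suzuki2}. For arbitrary $\eta^n$, and even for Markov chains, that assertion is false.

Section II explains the idea. Section III recalls universal coding, and Section IV proves two lemmas on densities. Section V states and proves the theorem. Section VI gives special cases and the two counterexamples, and Section VII concludes. The Appendix, which the main proof does not use, covers the Markov reference measures for which the appeal to Barron's theorem in \cite{suzuki} is justified.

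\section{The Idea: Weighting the Parsings}

Let $f_n$ be the density of $(X_1,\dots,X_n)$ with respect to a product measure. The difficulty is to show that $\frac1n\log f_n$ does not keep returning to values well above its mean.

Give a block of length $k$ the weight
$$w_k:=\frac1{k(k+1)},$$
so that $\sum_kw_k=1$ and $\log w_k=o(k)$. Score a parsing of the sample by the product of $w_kf_k$ over its blocks. For $n=3$ the scores are as follows.

\begin{center}
\begin{tabular}{ll}
$x_1x_2x_3$: & $w_3f_3(x_1,x_2,x_3)$\\
$x_1|x_2x_3$: & $w_1f_1(x_1)\,w_2f_2(x_2,x_3)$\\
$x_1x_2|x_3$: & $w_2f_2(x_1,x_2)\,w_1f_1(x_3)$\\
$x_1|x_2|x_3$: & $w_1f_1(x_1)\,w_1f_1(x_2)\,w_1f_1(x_3)$
\end{tabular}
\end{center}

The sum $u_n$ of the scores has integral at most one, so $E\log u_n\le E\log f_n$. On the other hand, $u_n$ is at least the score of a parsing chosen after seeing the data. If $\frac1k\log f_k$ exceeds $c$ infinitely often, we can cut off one such block after another, and $\log u_n$ grows at rate at least $c$. Hence so does $E\log f_n$. Lemma \ref{L2} makes this precise.

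\section{Finite Sources}

Logarithms are to base two, and $x^n:=(x_1,\dots,x_n)$. For a stationary source $P$ over a finite set $A$, let $H(P^n)$ be the entropy of $n$ symbols and $H(P):=\lim_nH(P^n)/n$.

A code with length function $l$ that satisfies Kraft's inequality defines $Q^n(a^n):=2^{-l(a^n)}>0$ with $\sum_{a^n}Q^n(a^n)\le1$. The code is \emph{universal} if, for every stationary ergodic source $\{Y_j\}$ with law $P$,
\begin{equation}\label{universal}
-\frac1n\log Q^n(Y^n)\to H(P)
\end{equation}
almost surely and in expectation. This is the definition in \cite{suzuki}.

\section{Sources with a Density}

From now on, $\mu$ is the law of a real-valued stationary ergodic source $\{X_j\}_{j=1}^\infty$, and $\mu^n$ is the law of $X^n$. Expectations and ``almost surely'' (a.s.) refer to $\mu$. We regard a function of $x^n$ as a function of the whole sequence, and write $T$ for the shift $(x_1,x_2,\dots)\mapsto(x_2,x_3,\dots)$.

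Let $\lambda^n$ be $\sigma$-finite measures with $\mu^n\ll\lambda^n$, and let $f_n:=d\mu^n/d\lambda^n$, $f_0:=1$. Almost surely, all the values $f_n\circ T^j$ are positive and finite.

\begin{lemma}\rm\label{L1}
If $q_n\ge0$ and $\int q_nd\lambda^n\le1$ for all $n$, then
$$E\log\frac{q_n}{f_n}\le0,\qquad
\limsup_{n\to\infty}\frac1n\log\frac{q_n}{f_n}\le0\quad\text{a.s.}$$
\end{lemma}
\begin{IEEEproof}
We have $E[q_n/f_n]\le1$, so Jensen's inequality gives the first claim. The sum $\sum_nw_nq_n/f_n$ has finite mean, so its terms are a.s.\ bounded. This gives the second.
\end{IEEEproof}

\begin{lemma}\rm\label{L2}
If $\lambda^n$ is the $n$-fold product of a finite measure $\lambda$, then
$$\limsup_{n\to\infty}\frac1n\log f_n\le\liminf_{n\to\infty}\frac1nE\log f_n\quad\text{a.s.}$$
\end{lemma}
\begin{IEEEproof}
The negative part of $\log f_n$ is integrable, since $E[1/f_n]\le\lambda(\mathbb R)^n$.

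Call the left side $L$. Lemma \ref{L1} with $q_n=f_1\cdot(f_{n-1}\circ T)$ gives $L\circ T\le L$ a.s. These two variables have the same law, so they are a.s.\ equal. By ergodicity, $L$ is a.s.\ a constant in $[-\infty,\infty]$. It suffices to show $E\log f_n\ge cn-o(n)$ for each real $c<L$.

With $t^+:=\max\{t,0\}$, put
$$b_n:=\min_{1\le k\le n}\bigl(ck-\log(w_kf_k)\bigr)^+ .$$
Since $c<L$ and $\log w_k=o(k)$, almost surely $b_n=0$ for large $n$. Also $0\le b_n\le b_1$, and $b_1$ is integrable. Hence $Eb_n\to0$.

Define $u_0:=1$ and
\begin{equation}\label{mixture}
u_n:=\sum_{k=1}^nw_kf_k\cdot(u_{n-k}\circ T^k).
\end{equation}
The two factors in each term depend on disjoint coordinates, so $\int u_nd\lambda^n\le1$ by induction. We claim that a.s.
\begin{equation}\label{induction}
\log u_n\ge cn-\sum_{j=0}^{n-1}b_{n-j}\circ T^j .
\end{equation}
This holds for $n=0$. For $n\ge1$, keep in (\ref{mixture}) only a term $k$ that attains the minimum in $b_n$, and use the claim for $n-k$:
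\begin{align*}
\log u_n&\ge ck-b_n+\log u_{n-k}\circ T^k\\
&\ge cn-b_n-\sum_{j=k}^{n-1}b_{n-j}\circ T^j .
\end{align*}
The omitted terms $b_{n-j}\circ T^j$, $0<j<k$, are nonnegative, so (\ref{induction}) follows. By Lemma \ref{L1} and stationarity,
$$E\log f_n\ge E\log u_n\ge cn-\sum_{j=1}^nEb_j=cn-o(n),$$
as required.
\end{IEEEproof}

\section{Nonparametric Estimation for General Sources}

Let $\{A_i\}_{i=0}^\infty$ be finite Borel partitions of $\mathbb R$; they need not be nested. We view each $a\in A_i^n$ as a cell in $\mathbb R^n$, and let $s_i=s_i(x^n)$ be the cell containing $x^n$. The probabilities $P_i^n(a):=\mu^n(a)$ define a stationary ergodic source $P_i$ over $A_i$. Let $Q_i^n$ come from any universal code over $A_i$, and let $\omega_i>0$ with $\sum_i\omega_i=1$.

Let $\eta^n$ be $\sigma$-finite measures with $\mu^n\ll\eta^n$ that are finite on every cell of positive probability. This includes the case $\eta^n(\mathbb R^n)\le1$ of \cite{suzuki}. Normalize $\eta^n$ on each cell:
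$$\lambda_i^n(B):=\sum_a\frac{\eta^n(B\cap a)}{\eta^n(a)},$$
where the sum is over the $a\in A_i^n$ with $0<\eta^n(a)<\infty$. These cells carry $\mu^n$, so $\mu^n\ll\lambda_i^n$. In this notation, Suzuki's histograms and estimate are
$$d\mu_i^n:=P_i^n(s_i)\,d\lambda_i^n,\qquad d\nu_i^n:=Q_i^n(s_i)\,d\lambda_i^n,$$
$$\nu^n:=\sum_{i=0}^\infty\omega_i\nu_i^n .$$
We have $\mu^n\ll\nu_i^n\ll\nu^n$ and $\nu^n(\mathbb R^n)\le1$. Write
$$D(\mu^n\|\eta^n):=\int\log\frac{d\mu^n}{d\eta^n}\,d\mu^n$$
and $D(\mu\|\eta):=\lim_nD(\mu^n\|\eta^n)/n$, and likewise for other pairs.

\begin{theorem}[Suzuki \cite{suzuki}]\rm\label{main}
Suppose that the rates below exist, are finite, and satisfy
\begin{equation}\label{condition}
\lim_{i\to\infty}D(\mu_i\|\eta)=D(\mu\|\eta).
\end{equation}
Then
\begin{equation}\label{mean}
D(\mu\|\nu)=0 .
\end{equation}
If $\eta^n$ is the $n$-fold product of $\eta^1$, then also
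\begin{equation}\label{as}
\frac1n\log\frac{d\mu^n}{d\nu^n}(X^n)\to0\quad\text{a.s.}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $Z_n:=\frac1n\log(d\mu^n/d\nu^n)$. Lemma \ref{L1} with $\lambda^n=\nu^n$ and $q_n=1$ gives $EZ_n\ge0$ and $\liminf_nZ_n\ge0$ a.s.

For the upper bounds, fix $i$ and put
$$\delta_i:=D(\mu\|\eta)-D(\mu_i\|\eta),\qquad h_n:=\frac{d\mu^n}{d\lambda_i^n}.$$
Since $\nu^n\ge\omega_i\nu_i^n$, we have a.s.
\begin{equation}\label{bound}
Z_n\le\frac1n\log h_n-\frac1n\log Q_i^n(s_i)-\frac1n\log\omega_i .
\end{equation}
By the definitions, $h_n=\eta^n(s_i)\,d\mu^n/d\eta^n$ a.s., and
$$D(\mu_i^n\|\eta^n)=-H(P_i^n)-E\log\eta^n(s_i).$$
Therefore
\begin{equation}\label{identity}
E\log h_n=D(\mu^n\|\eta^n)-D(\mu_i^n\|\eta^n)-H(P_i^n),
\end{equation}
and $\frac1nE\log h_n\to\delta_i-H(P_i)$. Taking expectations in (\ref{bound}) and using (\ref{universal}), we get $\limsup_nEZ_n\le\delta_i$.

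If $\eta^n$ is the $n$-fold product of $\eta^1$, then $\lambda_i^n$ is the $n$-fold product of the finite measure $\lambda_i^1$. Lemma \ref{L2} gives
$$\limsup_{n\to\infty}\frac1n\log h_n\le\delta_i-H(P_i)\quad\text{a.s.},$$
so (\ref{bound}) and (\ref{universal}) give $\limsup_nZ_n\le\delta_i$ a.s. Since $\delta_i\to0$, both assertions follow.
\end{IEEEproof}

\section{Examples}

The first two examples recover known cases. The last two explain the assumptions that we made explicit.

\begin{example}[Finite Sources]\rm\label{finite}
Let $\eta^1$ be counting measure on a finite alphabet, let every $A_i$ have one letter in each cell, and use one code $Q$ at all levels. Then $\mu_i^n=\mu^n=P^n$ and $\nu^n=Q^n$, so $\frac1n\log(P^n/Q^n)\to0$ a.s.\ and in expectation. This statement is an input to the proof in \cite{suzuki}; here it is a consequence.
\end{example}

\begin{example}[Continuous Sources]\rm
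Let $\eta^1$ be Lebesgue measure on a bounded interval that carries the source. Then $-D(\mu\|\eta)$ and $-D(\mu_i\|\eta)$ are the differential entropy rates of the source and of its histograms, and Theorem \ref{main} gives the consistency of Ryabko's density estimate \cite{ryabko}. Adding point masses to $\eta^1$ admits sources with atoms.
\end{example}

\begin{example}[Infinite Rate]\rm
Both conclusions can fail if (\ref{condition}) reads $\infty=\infty$. Let the source be i.i.d.\ on $\{1,2,\dots\}$ with $\mu^1(\{k\})=w_k$, so that $H(\mu^1)<\infty$ and $EX_1=\infty$. Take the product reference with $\eta^1(\{k\})=2^{-k}$, and $\omega_i=2^{-i-1}$. Let $A_i$ consist of $\{1\},\dots,\{i\}$ and the rest of $\mathbb R$. Then
$$D(\mu_i\|\eta)=E\min\{X_1,i\}-H(P_i^1)\to\infty=D(\mu\|\eta).$$
Since $\nu_i^n(\{x^n\})\le\min\{1,2^{i-x_n}\}$, summing over $i$ gives $\nu^n(\{x^n\})\le(x_n+1)2^{-x_n}$. Thus
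$$nZ_n\ge X_n-\log(X_n+1)+\sum_{j=1}^n\log w_{X_j},$$
and $EZ_n=\infty$. Moreover, the last sum is $O(n)$ a.s.\ by the law of large numbers, while $\limsup_nX_n/n=\infty$ a.s.\ by the second Borel-Cantelli lemma. So $\limsup_nZ_n=\infty$ a.s.
\end{example}

\begin{example}[A Markov Reference]\rm\label{markov}
We construct a Markov chain $\eta$ with time-independent transitions for which (\ref{condition}) holds with finite rates and (\ref{as}) fails. Let the $X_j$ be independent fair bits. At every level use the cells $(-\infty,1)$, $[1,2)$, $[2,\infty)$, named $0,1,2$, and the same universal code $Q$.

For $k\ge1$, let $B_k$ be the event that the $\lfloor\log k\rfloor$ bits following position $2^{k-1}$ are zero. It is decided by time $2^k$. These events are independent and $1/k\le\mu(B_k)<2/k$, so infinitely many occur a.s.

Define a source $\rho$ over $\{0,1,2\}$ as follows. Choose $k\ge1$ with probability $2^{-2^k}$ and emit $2^k$ fair bits. If they satisfy $B_k$, emit $2^k$ more. Then emit 2 forever. With the remaining probability, emit 2 from the start. For binary $x^n$ and $2^k<n\le2^{k+1}$,
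\begin{equation}\label{rho}
4^n\rho(x^n)=2^{n-2^k}1_{B_k}+2^n\sum_{l>k}2^{-2^l},
\end{equation}
and the last term is at most 2.

The word emitted so far by $\rho$ is a Markov chain with time-independent transitions. Represent each word by its own non-integer point in the cell named by its last letter. Let $\eta$ be the equal mixture of this chain and the i.i.d.\ source that gives the integers $0,1,2$ probabilities $\frac14,\frac14,\frac12$. The two state spaces are disjoint, so $\eta$ is again such a chain.

For binary $x^n$ we have $\eta^n(\{x^n\})=4^{-n}/2$ and $\eta^n(s_i)=(4^{-n}+\rho(x^n))/2$. Hence $D(\mu\|\eta)=1$ and $h_n=2^{-n}R_n$, where $R_n:=1+4^n\rho(x^n)$. By (\ref{rho}),
$$0\le E\log R_n\le2+n\mu(B_k)=o(n),$$
so (\ref{identity}) gives $D(\mu_i\|\eta)=1$ for all $i$. But $d\mu^n/d\nu^n=h_n/Q^n$, so $Z_n=\frac1n\log R_n+o(1)$ a.s.\ by (\ref{universal}). When $B_k$ occurs and $n=2^{k+1}$, we have $\log R_n\ge n/2$. Therefore $\limsup_nZ_n\ge1/2$ a.s.
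\end{example}

\section{Concluding Remarks}

We derived the universality of histogram weighting from the identity (\ref{identity}) and the one-sided bound of Lemma \ref{L2}. The proof uses nothing about $\mathbb R$ and applies to any measurable alphabet. The application to on-line prediction in \cite{suzuki} uses the theorem only through (\ref{mean}), so Example \ref{markov} does not affect it.

A question left open is to characterize the non-product reference measures for which (\ref{condition}) implies (\ref{as}).

\section*{Appendix: Markov Reference Measures}

Barron's theorem allows a Markov reference measure but needs a stationary source. The proof in \cite{suzuki} applies it to $\mu_i$ as well as to $\mu$, and treats $\mu_i$ as stationary. That is automatic for a product reference, but not for a Markov one. When it is assumed, our method covers this case too. Here alone we use Birkhoff's theorem: the time averages of an integrable function of a stationary ergodic source converge a.s.\ to its mean.

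\begin{proposition}\rm
Let the $\eta^n$ be the marginals of a Markov chain of order $m$ with time-independent transitions. Suppose that (\ref{condition}) holds with finite rates and that, for each $i$, the $\mu_i^n$ are the marginals of a stationary source $\mu_i$. Then (\ref{as}) holds.
\end{proposition}
\begin{IEEEproof}
Let $f_n:=d\mu^n/d\eta^n$. Each $\log f_n$ is integrable, since $D(\mu^n\|\eta^n)$ is nonnegative, nondecreasing and $O(n)$. For $k\ge m$ put $f_{n|k}:=f_{k+n}/f_k$. For $\mu^k$-almost every $x^k$, this function integrates to one over the next $n$ steps of the chain. Set it to zero for the other $x^k$. By stationarity, this alters its shifts only on a null set.

Repeat the proof of Lemma \ref{L2} with $f_{n|m}$ in place of $f_n$. We have $E[1/f_{n|m}]\le1$. The function $u_n$ now depends on $x^{m+n}$, and by induction it integrates to at most one over the last $n$ steps, for every $x^m$. The two uses of Lemma \ref{L1} compare $f_{m+n}$ with $f_mf_{1|m}\cdot(f_{n-1|m}\circ T)$ and with $f_mu_n$. The other steps are unchanged, and we obtain
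$$\limsup_{n\to\infty}\frac1n\log f_n\le D(\mu\|\eta)\quad\text{a.s.}$$

Next let $p_n:=d\mu_i^n/d\eta^n=P_i^n(s_i)/\eta^n(s_i)$, and define $p_{1|k}$ in the same way. Lemma \ref{L1} does not use ergodicity, so it applies to $\mu_i$ with $q_n=p_k\prod_{j=0}^{n-k-1}p_{1|k}\circ T^j$. The $p_n$ depend only on the sequence of cells, which has the same ergodic law under $\mu_i$ and $\mu$. Birkhoff's theorem thus gives, for every $k\ge m$,
$$\liminf_{n\to\infty}\frac1n\log p_n\ge E\log p_{k+1}-E\log p_k\quad\text{a.s.}$$
The averages of the right side over $k$ tend to $D(\mu_i\|\eta)$, which is therefore also a lower bound. Finally,
$$\frac{d\mu^n}{d\nu^n}\le\frac1{\omega_i}\cdot\frac{f_n}{p_n}\cdot\frac{P_i^n(s_i)}{Q_i^n(s_i)}.$$
With Example \ref{finite}, this yields $\limsup_nZ_n\le\delta_i$ a.s., and we conclude as in Theorem \ref{main}.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{ryabko} B. Ryabko, ``Compression-based methods for nonparametric prediction and estimation of some characteristics of time series,'' \emph{IEEE Trans. Inform. Theory}, vol. 55, pp. 4309--4315, 2009.

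\bibitem{suzuki} J. Suzuki, ``A generalization of nonparametric estimation and on-line prediction for stationary ergodic sources,'' arXiv:1002.4453, 2010.

\bibitem{debowski} \L. D\k{e}bowski, ``Universal densities exist for every finite reference measure,'' \emph{IEEE Trans. Inform. Theory}, vol. 69, pp. 5277--5288, 2023. Corrections: arXiv:2311.08951.

\bibitem{barron} A. R. Barron, ``The strong ergodic theorem for densities: Generalized Shannon-McMillan-Breiman theorem,'' \emph{Ann. Probab.}, vol. 13, pp. 1292--1303, 1985.

\bibitem{algoet} P. H. Algoet and T. M. Cover, ``A sandwich proof of the Shannon-McMillan-Breiman theorem,'' \emph{Ann. Probab.}, vol. 16, pp. 899--909, 1988.

\bibitem{thesis} A. R. Barron, \emph{Logically Smooth Density Estimation}, Ph.D. dissertation, Stanford University, 1985.

\bibitem{kw} Y. Katznelson and B. Weiss, ``A simple proof of some ergodic theorems,'' \emph{Israel J. Math.}, vol. 42, pp. 291--296, 1982.

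\bibitem{steele} J. M. Steele, ``Kingman's subadditive ergodic theorem,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 25, pp. 93--98, 1989.

\bibitem{ab} A. Avila and J. Bochi, ``On the subadditive ergodic theorem,'' unpublished note.

\bibitem{ow} D. Ornstein and B. Weiss, ``The Shannon-McMillan-Breiman theorem for a class of amenable groups,'' \emph{Israel J. Math.}, vol. 44, pp. 53--60, 1983.

\bibitem{kieffer} J. C. Kieffer, ``Sample converses in source coding theory,'' \emph{IEEE Trans. Inform. Theory}, vol. 37, pp. 263--268, 1991.

\bibitem{tal} M. Tal, ``Parsings of stationary processes, stopping times and the fundamental pointwise convergence theorems of ergodic theory,'' arXiv:2501.02615, 2025.

\bibitem{derriennic} Y. Derriennic, ``Un th\'eor\`eme ergodique presque sous-additif,'' \emph{Ann. Probab.}, vol. 11, pp. 669--677, 1983.

\bibitem{willems} F. M. J. Willems, ``Coding for a binary independent piecewise-identically-distributed source,'' \emph{IEEE Trans. Inform. Theory}, vol. 42, pp. 2210--2217, 1996.

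\bibitem{suzuki2} J. Suzuki, ``Universal Bayesian measures and universal histogram sequences,'' arXiv:1405.6033, 2014.

\end{thebibliography}

\end{document}
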